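# Minimax variable selection for single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much each variable must contribute to a single index regression for exact variable selection to be possible. The errors are normal with known variance, the link is bounded with α bounded derivatives, and the index has an exponential moment. The dimension is polynomial in the sample size $n$, and there are $s\le n^{1-\gamma}$ significant variables, where $\gamma>0$. We find the minimax threshold for known and unknown links, both over normal designs with arbitrary covariance and over all designs. Up to logarithms, the critical sparsity is $n^{1/(2\alpha+1)}$, which is $n^{1/5}$ for twice differentiable links. Below it, knowing the link lowers the threshold and normality of the design does not. Above it, normality lowers the threshold and knowing the link does not. In a range above it, even independent binary covariates are polynomially harder than normal ones. The thresholds for unknown links are attained by an all-subsets penalized least squares method, followed by score tests in the normal case.

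*Keywords:* Minimax threshold; Penalized least squares; Single index model; Variable importance; Variable selection

## 1. Introduction

The single index model $E(y|x)=g(x^T\beta)$ replaces the identity link of linear regression by an unknown smooth function. When there are many covariates, a basic task is to find the $s$ nonzero coordinates of $\beta\in\mathbb R^p$. Peng and Huang (2011) studied nonconcave penalized least squares for this task, and obtained the oracle property when the dimension, the link and the coefficients are fixed. They calibrated their penalty by analogy with BIC, so that a variable is charged about $\log n$, as in a linear model. They also asked what happens when $s$ exceeds $n^{1/5}$. Both points lead to one question: how much must a variable contribute to the fit before any method can identify it?

For linear models the answer is well understood. The relevant quantity is the margin, the smallest loss of fit per omitted variable among competing models. Best subset selection succeeds when the margin is of order $\log p/n$, and this order cannot be improved. See Wainwright (2009), Shen et al. (2012), Guo et al. (2020) and Gao and Aragam (2025). When $s\log p=o(n)$, this order does not involve $s$, and it is the same for correlated normal covariates as for independent binary ones.

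Less is known for single index models. Naik and Tsai (2001) and Kong and Xia (2007) treated fixed dimension. Neykov et al. (2016a, b) showed that order $s\log p$ observations suffice for normal designs, under restrictions on the link and the covariance. Tang et al. (2023) analyzed best subset selection under a linearity condition, sparse eigenvalue conditions and $s^2\log p=o(n)$. Without elliptical symmetry, Alquier and Biau (2013) and Radchenko (2015) obtained estimation rates. The bound of Alquier and Biau has order $(\log n/n)^{2\alpha/(2\alpha+1)}+s\log(pn)/n$, and comes with no selection guarantee. Comminges and Dalalyan (2012) gave tight conditions for selection in fully nonparametric regression, where the dependence on $s$ is exponential.

In this paper, we find the minimax margin for links with α bounded derivatives, when $p$ is polynomial in $n$ and $s\le n^{1-\gamma}$. Write $L=\log n$ and

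$$
r_0=\frac{sL}{n},\qquad r_1=\Big(\frac{sL}{n^2}\Big)^{\frac{2\alpha}{4\alpha+1}},\qquad r_2=\frac Ln\Big(\frac n{sL}\Big)^{\frac1{2\alpha}}. \tag{1.1}
$$

Under the conditions of Section 3, the thresholds are those in Table 1. There are no logarithmic gaps.

**Table 1.** Minimax thresholds for the margin.

| | Normal designs | All designs |
|---|---|---|
| Link known | $\min(r_0,r_2)$ | $\min(r_0,1/s)$ |
| Link unknown | $\min(r_0+r_1,r_2)$ | $\min(r_0+r_1,1/s)$ |

Three consequences follow. First, with an unknown link no method attains the BIC order $L/n$ uniformly, even for standard normal covariates and bounded $s$. Second, $n^{1/(2\alpha+1)}$ is, up to logarithms, the sparsity at which knowledge of the link stops mattering and the distribution of the covariates starts to matter. Third, for normal designs the threshold is not monotone in $s$. It rises until the critical sparsity and then falls.

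Several ingredients come from earlier work. Roughness penalties for the link were studied by Kuchibhotla and Patra (2020). The exponent in $r_1$, and the use of random bumps to obtain it, come from minimax testing (Baraud, 2002; Ingster and Suslina, 2003). Our score test is related to the tests of Candès et al. (2018) and Lundborg et al. (2024). The main new work concerns $r_2$. Its upper bound uses a score smoothed to the finest scale at which the link can be seen. Its lower bound hides a variable in an oscillation that cannot be located until the index is known. The proof is a leave-one-out information bound, in the spirit of the cavity method (Mézard and Montanari, 2009).

Section 2 describes the model and the selection methods. Section 3 states their properties and the matching lower bounds. Section 4 illustrates the case $\alpha=2$, and Section 5 discusses limitations. All proofs are in the Appendix.

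## 2. Penalized least squares selection for single index models

### 2.1. The model and the margin

We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, from

$$
y=f(x)+\varepsilon,\qquad f(x)=g(x^T\beta). \tag{2.1}
$$

Let $S$ be the support of β, and let $s=|S|\ge1$. For $T\subset\{1,\dots,p\}$ define

$$
\Delta_T^2=E\{f(x)-E(f(x)|x_T)\}^2 .
$$

This is the increase in prediction error when only the variables in $T$ are used, a standard measure of variable importance (Williamson et al., 2021). The *margin* is

$$
\tau=\min_{|T|\le s,\ T\ne S}\frac{\Delta_T^2}{|S\setminus T|}. \tag{2.2}
$$

For a linear link and a normal design, (2.2) is the population form of the usual margin. If $\tau>0$, then $S$ is identifiable. Taking $T=\emptyset$ gives

$$
s\tau\le \operatorname{Var}f(x). \tag{2.3}
$$

### 2.2. Selection method for general designs

Let $w(u)=(1+u^2)^\alpha$, and let $e_1=1$, $e_{2j}(t)=\sqrt2\cos 2jt$ and $e_{2j+1}(t)=\sqrt2\sin 2jt$. We fit links from the Hilbert space $\mathcal H$ of functions

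$$
h(u)=w(u)\sum_{j\ge1}j^{-\alpha}c_je_j(\arctan u),\qquad \|h\|_{\mathcal H}^2=\sum_jc_j^2<\infty .
$$

This is a weighted Sobolev space on the line. The index is restricted to

$$
\mathcal B=\Big\{b:\ \max_i|x_i^Tb|\le2L,\ \ \sum_iw^2(x_i^Tb)\le C_0n\Big\}.
$$

For $1\le d\le\bar d=\min(p,\lfloor n/L^2\rfloor)$, put

$$
\lambda_d=dL+n(dL/n^2)^{2\alpha/(4\alpha+1)},
$$

so that $\lambda_s=n(r_0+r_1)$. Define

$$
Q_d(b)=\min_{h\in\mathcal H}\Big[\sum_{i=1}^n\{y_i-h(x_i^Tb)\}^2+\lambda_d\|h\|_{\mathcal H}^2\Big]+\operatorname{tr}H_{b,d}, \tag{2.4}
$$

where $H_{b,d}$ is the hat matrix of the penalized fit. The trace removes the expected gain from fitting the link to noise. Two models can then be compared more accurately than either link can be estimated.

*Step 1.* For each $T$ with $1\le|T|\le\bar d$, minimize $Q_{|T|}(b)$ over $b\in\mathcal B$ supported in $T$. Denote the minimum by $Q_T$, and the fitted index and link by $\hat b_T$ and $\hat h_T$.

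*Step 2.* Call $T$ *adequate* if $Q_T\le Q_{T'}+C_1\lambda_{|T'|}$ for all $T'$ with $|T|\le|T'|\le\bar d$. Let $\hat S_1$ be an adequate model of smallest size.

### 2.3. Refinement for normal designs

Here we use a second, independent sample of size $n$. Splitting one sample into halves changes only the constants in our results.

Let $\|\cdot\|_N$ be the $L^2$ norm under $N(0,1)$. For $h\in\mathcal H$, let $\bar h$ equal $h$ clipped to $[-1,1]$ when $|u|\le2L$, and zero otherwise. Define

$$
\mathcal K(t;F)=\min_m\{\|F-m\|_N^2+t^2\|m'\|_N^2\}. \tag{2.5}
$$

*Step 3.* From the first sample compute $\hat\sigma_T^2=n^{-1}\sum_i(x_i^T\hat b_T)^2$ and $\hat g_T(u)=\overline{\hat h_T}(\hat\sigma_Tu)$. Find $t\in(0,1]$ with $\mathcal K(t;\hat g_T)=M\lambda_{|T|}/n$, and put $\psi_T=tm'$, where $m$ is the minimizer in (2.5).

*Step 4.* On the second sample form the vector $z_T$ with entries $y_i\psi_T(x_i^T\hat b_T/\hat\sigma_T)$. If Step 3 has no solution, put $z_T=0$. Let $P_T$ project onto the columns in $T$ of the second design matrix. Say that $T$ *passes* if

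$$
\|(P_{T'}-P_T)z_T\|^2\le C_2|T'\setminus T|\,\frac Ln\,\|z_T\|^2\quad\text{for all }T'\supset T,\ |T'|\le2\bar d. \tag{2.6}
$$

Let $\hat S_2$ be a smallest adequate model that passes, or the empty set if there is none.

The tuning constants $C_0,C_1,C_2,M$ are chosen sufficiently large, in that order. They depend only on α and on the constant γ below. Neither method uses $s$, the margin or the covariance matrix.

## 3. Asymptotic properties

### 3.1. Selection consistency

Fix an integer $\alpha\ge1$ and $\gamma\in(0,1)$. We use the following conditions.

(A) The error ε is $N(0,1)$ and independent of $x$.

(B) The link satisfies $|g^{(k)}(u)|\le1$ for all $u$ and $k=0,\dots,\alpha$.

(C) The index satisfies $E\exp|x^T\beta|\le4$.

(D) $s\le n^{1-\gamma}$ and $s+n^\gamma\le p\le n^{1/\gamma}$.

Condition (C) bounds the scale of the index, without which (B) would impose no smoothness. It is the only restriction in the class of *all designs*. In particular, the covariates may be discrete or dependent. The class of *normal designs* consists of $x\sim N(0,\Sigma)$ with Σ nonsingular and $\beta^T\Sigma\beta=1$. These designs satisfy (C), and the eigenvalues of Σ are otherwise arbitrary.

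Constants $c,C$ below depend only on $(\alpha,\gamma)$. Convergence is uniform over the models that satisfy the stated conditions. Put

$$
s_*=(n/L)^{1/(2\alpha+1)}.
$$

Then $r_2\le r_0$ if and only if $s\ge s_*$. Also, $r_1\le r_0$ if and only if $sL\ge n^{1/(2\alpha+1)}$, and otherwise $r_1\le r_2$.

**Theorem 3.1.** *Under (A)–(D), if $\tau\ge C(r_0+r_1)$, then $P(\hat S_1=S)\to1$. If $g$ and $s$ are known, then least squares over $s$-sparse $b\in\mathcal B$ selects $S$ with probability tending to one when $\tau\ge Cr_0$.*

**Theorem 3.2.** *Assume (A)–(D) and a normal design. Then $P(\hat S_2=S)\to1$ if $\tau\ge C(r_0+r_1)$, and also if*

$$
s\ge s_*\quad\text{and}\quad\tau\ge C\,\frac Ln\Big\{1+\frac{r_0^{1-1/\alpha}}{\operatorname{Var}f(x)}\Big\}. \tag{3.1}
$$

*In particular, $\tau\ge C\min(r_0+r_1,r_2)$ suffices.*

### 3.2. Minimax thresholds

For a class of designs, let $R(t)$ be the infimum over all selectors of the largest value of $P(\hat S\ne S)$. The largest value is taken over models in the class that satisfy (A)–(C) and have $|S|=s$ and $\tau\ge t$. It is zero if there are no such models. For a *known link*, we compute this risk for each $g$ separately and then take the supremum over $g$. We call $\tau_n$ a *threshold* if

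$$
R(C\tau_n)\to0\quad\text{and}\quad\liminf R(c\tau_n)\ge1/2 .
$$

**Theorem 3.3.** *Under (A)–(D), the four entries of Table 1 are thresholds. The lower bounds for normal designs hold even when $\Sigma=I$ is known.*

The class of all designs is very large. The next result shows that the difference between the two columns of Table 1 already appears for a familiar design.

**Theorem 3.4.** *Assume (A)–(D) and $s_*\le s\le n^{1/(\alpha+1)-\gamma}$. If the covariates are independent and uniform on $\{-1,1\}$, then $r_0$ is a threshold, whether or not the link is known.*

This exceeds the normal threshold by the factor $(s/s_*)^{1+1/(2\alpha)}$.

By (2.3), the largest possible order of the margin is $1/s$. It corresponds to a signal of constant size shared among the $s$ variables. Since $sr_2\to0$, and $sr_1\to0$ whenever $sr_0\to0$, Theorem 3.3 gives the following.

**Corollary 3.1.** *Assume (A)–(D), and consider margins $\tau\ge c/s$, where $c>0$ is a sufficiently small constant. Over normal designs, consistent selection is always possible. Over all designs, it is possible if $s^2\log n=o(n)$. It is impossible if $s^2\log n\ge n$, even when the link is known.*

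**Remark 1.** These results do not contradict the oracle property for a fixed link and fixed coefficients. They describe how far selection consistency can be made uniform.

## 4. Illustration

Take $\alpha=2$, the smoothness used by Peng and Huang (2011), and $s=n^a$. Up to logarithms, each threshold has the form $n^{-e}$. Table 2 lists $e$, computed from (1.1). A smaller exponent means a harder problem. The linear model with a normal design has $e=1$ throughout.

**Table 2.** Threshold exponents for twice differentiable links.

| $a$ | 0 | 1/10 | 1/5 | 3/10 | 1/2 |
|---|---|---|---|---|---|
| Normal designs, link known | 1 | 9/10 | 4/5 | 33/40 | 7/8 |
| Normal designs, link unknown | 8/9 | 38/45 | 4/5 | 33/40 | 7/8 |
| All designs, link known | 1 | 9/10 | 4/5 | 7/10 | 1/2 |
| All designs, link unknown | 8/9 | 38/45 | 4/5 | 7/10 | 1/2 |

The four exponents meet at $a=1/5$, where they equal the exponent $4/5$ for estimating the link in squared error. For $1/5<a<1/3$, independent binary covariates follow the last two rows.

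## 5. Discussion

We have found the order of the minimax margin for single index models under (A)–(D). The sparsity $n^{1/5}$ singled out by Peng and Huang (2011) is a real transition. It is not a limit beyond which selection fails. Beyond it, normal designs no longer represent the general case.

The thresholds are worst-case statements. Our least favorable links contain a small rapid oscillation, and in the normal case their total signal tends to zero. Indeed, (3.1) shows that the order $L/n$ is restored for normal designs when $s\ge s_*$ and the signal is bounded below. Smaller classes of links may have smaller thresholds.

Both methods search over subsets, and we make no claim about polynomial time. We have not treated sharp constants, unknown α or error variance, or exponentially large $p$. The threshold for binary covariates outside the range of Theorem 3.4 is also left open.

## Appendix A. Proof

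We write "w.h.p." for "with probability tending to one, uniformly", and take $n$ large. Bold $\mathbf f,\mathbf y,\boldsymbol\varepsilon$ denote sample vectors, and $X$ is the design matrix.

**Lemma A.1.** *Let $\mathcal F$ be a class of functions with values in $[-1,1]$, and let $\kappa\ge L$. Suppose that for each $\delta\in[1/n,1]$ there is a class $\mathcal F_\delta$ that approximates every member of $\mathcal F$ within δ in supremum norm, and has at most $e^{\kappa/\delta}$ distinct restrictions to any $2n$ points. Then w.h.p., for all $F\in\mathcal F$,*

$$
nE(f-F)^2\le C\sum_i(f-F)^2(x_i)+C\kappa .
$$

**Proof.** We use the relative deviation inequality of Vapnik and Chervonenkis (Anthony and Shawe-Taylor, 1993). For a class of sets with growth function Π, it gives $P(A)\le2P_n(A)+4v/n$ for all $A$, except with probability $4\Pi(2n)e^{-v}$.

Apply it with $v=2\kappa/\delta$ to the sets $\{|f-F_\delta|>3\delta\}$, $F_\delta\in\mathcal F_\delta$, for each dyadic $\delta\in[1/n,1]$. The total failure probability is $O(e^{-\kappa})$. Otherwise,

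$$
P(|f-F|>4\delta)\le2P_n(|f-F|>2\delta)+8\kappa/(n\delta).
$$

Multiply by $\delta^2$ and sum over δ. Values of $|f-F|$ below $16/n$ contribute $O(n^{-2})$. □

For $H=H_{b,d}$, define

$$
D(b,d)=\mathbf f^T(I-H)\mathbf f=\min_h\{\|\mathbf f-h(Xb)\|^2+\lambda_d\|h\|_{\mathcal H}^2\}. \tag{A.1}
$$

**Lemma A.2.** *W.h.p., $\beta\in\mathcal B$ and $D(\beta,s)\le C\lambda_s$. Moreover, for all $d\le\bar d$ and all $d$-sparse $b\in\mathcal B$,*

$$
\operatorname{tr}H\le C(n/\lambda_d)^{1/(2\alpha)},\qquad|\boldsymbol\varepsilon^TH\boldsymbol\varepsilon-\operatorname{tr}H|\le C\lambda_d,
$$

$$
\tfrac12D(b,d)-C\lambda_d\le Q_d(b)-\|\boldsymbol\varepsilon\|^2\le2D(b,d)+C\lambda_d. \tag{A.2}
$$

**Proof.** Condition (C), with Markov's and Chebyshev's inequalities, gives $\beta\in\mathcal B$ w.h.p.

With $u=\tan t$ we have $d/dt=(1+u^2)\,d/du$. Hence the $k$th derivative of $(g/w)(\tan t)$ is $O\{(1+u^2)^{k-\alpha}\}$ for $k\le\alpha$. These derivatives are bounded, and those of order below α vanish at $t=\pm\pi/2$. So this function has a bounded periodic Sobolev norm of order α. Thus $\|g\|_{\mathcal H}\le C$ and $D(\beta,s)\le C\lambda_s$.

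We have $H=K(K+\lambda_dI)^{-1}$, where $K=\sum_j\phi_j\phi_j^T$ and $\phi_j$ has entries $j^{-\alpha}w(x_i^Tb)e_j(\arctan x_i^Tb)$. On $\mathcal B$, $\|\phi_j\|^2\le Cnj^{-2\alpha}$. Separating the first $J$ terms gives

$$
\operatorname{tr}H\le J+CnJ^{1-2\alpha}/\lambda_d.
$$

Taking $J=\lceil(n/\lambda_d)^{1/(2\alpha)}\rceil$ proves the trace bound. By the definition of $\lambda_d$, it follows that $(dL\operatorname{tr}H)^{1/2}\le C\lambda_d$.

Condition on $X$. The vectors $Xb$ lie in a ball of radius $2L\sqrt n$ in one of at most $p^d$ subspaces of dimension at most $d$. They therefore have an $n^{-20}$-net of size $e^{CdL}$. The entries of $K$ are Hölder-$1/2$ in $Xb$, with a constant polynomial in $L$. Passing to the net thus changes $H$ by at most $n^{-8}$ in operator norm.

For fixed $b$ we have $0\le H\le I$. Except with probability $4e^{-v}$,

$$
|\boldsymbol\varepsilon^TH\boldsymbol\varepsilon-\operatorname{tr}H|\le2\sqrt{v\operatorname{tr}H}+2v,\qquad|\boldsymbol\varepsilon^T(I-H)\mathbf f|\le\sqrt{2vD(b,d)} .
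$$

The first bound is Lemma 1 of Laurent and Massart (2000), and the second is a normal tail bound. Take $v=CdL$, and a union bound over the net and over $d$. Finally,

$$
Q_d(b)-\|\boldsymbol\varepsilon\|^2=D(b,d)+2\boldsymbol\varepsilon^T(I-H)\mathbf f-(\boldsymbol\varepsilon^TH\boldsymbol\varepsilon-\operatorname{tr}H),
$$

which gives (A.2). □

### A.1. Proof of Theorem 3.1

We first show that w.h.p., for all $s$-sparse $b\in\mathcal B$ and all $h$ with $\|h\|_{\mathcal H}^2\le L\lambda_s$,

$$
nE\{f(x)-\bar h(x^Tb)\}^2\le C\|\mathbf f-h(Xb)\|^2+C\lambda_s. \tag{A.3}
$$

The total variation of $\bar h$ is at most $2+CL^{2\alpha}\|h\|_{\mathcal H}$. This is at most $V=\lambda_s/L$, because $\lambda_s\ge n^{1/(4\alpha+1)}$. So $\bar h$ is within δ of a step function with values in $\delta\mathbb Z$ and at most $CV/\delta$ pieces.

The $s$-sparse vectors induce at most $p^s(Cn^2)^s$ weak orderings of $2n$ points. For each ordering, the step functions give at most $(Cn/\delta)^{CV/\delta}$ vectors of values. Lemma A.1 therefore applies with $\kappa=C\lambda_s$. Clipping does not increase the sample distance to $f$, so (A.3) follows.

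By Lemma A.2, $Q_S\le\|\boldsymbol\varepsilon\|^2+C\lambda_s$ and $Q_{T'}\ge\|\boldsymbol\varepsilon\|^2-C\lambda_{|T'|}$. Thus $S$ is adequate when $C_1$ is large.

Let $T$ be adequate with $|T|\le s$. Comparing it with $S$ and using (A.2) bounds $D(\hat b_T,|T|)$. Applying (A.3) to the minimizer in (A.1) then bounds $\Delta_T^2$. We obtain

$$
D(\hat b_T,|T|)\le C\lambda_s,\qquad\Delta_T^2\le C\lambda_s/n. \tag{A.4}
$$

If τ exceeds the last bound, then $T=S$. This proves the first assertion.

Now let $g$ be known, and let $\hat b$ be the least squares estimate. The basic inequality and the net of Lemma A.2 give, w.h.p.,

$$
\|g(X\hat b)-\mathbf f\|^2\le2\boldsymbol\varepsilon^T\{g(X\hat b)-\mathbf f\}\le C\sqrt{sL}\,\|g(X\hat b)-\mathbf f\|+1.
$$

So the left side is at most $CsL$. Apply Lemma A.1 to the functions $g(x^Tb)1(|x^Tb|\le2L)$. Rounding the index to $\delta\mathbb Z$ leaves at most $p^s(CnL/\delta)^s$ restrictions, so we may take $\kappa=CsL$. The support $T$ of $\hat b$ then has $\Delta_T^2\le Cr_0$, which forces $T=S$ when τ is larger than this. □

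### A.2. Proof of Theorem 3.2

Write $F_l$ for the coefficients of $F$ in the orthonormal Hermite basis. We use the following standard facts. We have $(F')_l=\sqrt{l+1}\,F_{l+1}$. For jointly standard normal $U,U'$ with correlation ρ, $EF(U)\tilde F(U')=\sum_l\rho^lF_l\tilde F_l$. Consequently,

$$
\mathcal K(t;F)=\sum_l\frac{t^2l}{1+t^2l}F_l^2,\qquad\Delta_T^2=\sum_lg_l^2\{1-(1-\theta_T^2)^l\}\le\theta_T^2\|g'\|_N^2, \tag{A.5}
$$

where $U=x^T\beta$ and $\theta_T^2=\operatorname{Var}(U|x_T)$. Condition (B) gives $\sum_l l^\alpha g_l^2\le C$.

*The true model passes.* Condition on the first sample, and on the responses and the columns in $S$ of the second sample. This fixes $z_S$. If $|T'\setminus S|=k$, the range of $P_{T'}-P_S$ is a uniformly distributed $k$-dimensional subspace of a space of dimension $n-s$. By the beta tail bound, (2.6) fails for this $T'$ with probability at most $p^{-2k}$ when $C_2$ is large. So $S$ passes w.h.p. Together with Section A.1, this proves the first assertion.

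*Accuracy of adequate models.* Assume (3.1), so that $r_1\le r_0$ and $r_0^{-1/(2\alpha)}\le s$. Let $T\ne S$ be adequate with $|T|\le s$, and put $k=|S\setminus T|$. Until (A.10), constants do not depend on $M$. The constant in (3.1) is chosen last.

By (A.4), $k\tau\le Cr_0$. Hence $k\le s/2$ and $|T|\ge s/2$. The level $q=M\lambda_{|T|}/n$ thus lies between $Mr_0/2$ and $2Mr_0$.

Both $\|H\mathbf y-\mathbf f\|^2$ and $\lambda_{|T|}\|\hat h_T\|_{\mathcal H}^2=\mathbf y^TH(I-H)\mathbf y$ are at most $2D+2\boldsymbol\varepsilon^TH\boldsymbol\varepsilon\le CsL$. Put $\hat g=\hat g_T$ and $\hat V=x^T\hat b_T/\hat\sigma_T$. Then (A.3) gives

$$
E\{g(U)-\hat g(\hat V)\}^2\le Cr_0. \tag{A.6}
$$

The fit cannot be constant, by (2.3) and (3.1), so $\hat\sigma_T>0$. Concentration of Wishart matrices, with a union bound over $T$, gives $\hat V=\varsigma V$, where $V$ is standard normal and $|\varsigma-1|\le C\sqrt{r_0}$.

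The Hellinger and chi-square distances between $N(0,\varsigma^2)$ and $N(0,1)$ give, for $|F|\le2$,

$$
\big|\|F(\varsigma\cdot)\|_N-\|F\|_N\big|\le C\sqrt{r_0},\qquad|EF(\varsigma V)-EF(V)|\le C\sqrt{r_0}\,\|F\|_N. \tag{A.7}
$$

Replacing $(g,\beta)$ by $(g(-\cdot),-\beta)$ if necessary, assume $\rho=\operatorname{corr}(U,V)\ge0$. Let $g^\rho(v)=E\{g(U)|V=v\}$. The left side of (A.6) equals

$$
\sum_lg_l^2(1-\rho^{2l})+\|g^\rho-\hat g(\varsigma\cdot)\|_N^2,
$$

and the first term is at least $\|g-g^\rho\|_N^2$. Also $\|g-g(\varsigma\cdot)\|_N\le|\varsigma-1|$. By (A.7), $\|\hat g-g\|_N\le C\sqrt{r_0}$.

Now $\mathcal K(t;\cdot)^{1/2}$ is a seminorm bounded by $\|\cdot\|_N$, and $\mathcal K(1;g)\ge\frac12\operatorname{Var}f\ge s\tau/2$. So the value $t$ in Step 3 exists, and $q/2\le\mathcal K(t;g)\le2q$ for large $M$. Put $J=q/t^2$. Then

$$
J\ge\tfrac14\operatorname{Var}f,\qquad\|g'\|_N^2\le4J+Cq^{1-1/\alpha}. \tag{A.8}
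$$

The first bound uses $l/(1+t^2l)\ge1/2$ for $l\ge1$. For the second, split $\sum_llg_l^2$ at $l=t^{-2}$. The lower part is at most $4J$. On the upper part, $\sum g_l^2\le4q$, and we apply Hölder's inequality with $\sum l^\alpha g_l^2\le C$.

*The mean of the score.* The minimizer in (2.5) is $m=\int_0^\infty e^{-v}\mathsf P_{t^2v}\hat g\,dv$, where $\mathsf P$ is the Ornstein–Uhlenbeck semigroup. Since $|\hat g|\le1$, we have $|(\mathsf P_v\hat g)'|\le(2v)^{-1/2}$. Hence $|m|\le1$ and $|\psi|\le2$, where $\psi=\psi_T$. The Euler equation is

$$
\hat g(u)-m(u)=t\{u\psi(u)-\psi'(u)\}.
$$

Moreover, $\|\psi\|_N^2+\|\hat g-m\|_N^2=\langle\hat g,\hat g-m\rangle_N=q$.

Let $\mu=Eg'(U)\psi(\hat V)$. Integration by parts in $V$ gives

$$
\rho\mu=\frac\varsigma t\,E\big[g(U)(\hat g-m)(\hat V)\big]+(\varsigma^{-1}-\varsigma)\,E\big[g(U)\hat V\psi(\hat V)\big].
$$

By (A.6) and (A.7), the first expectation is $q+O(\sqrt{r_0q})$, and the last term is $O(\sqrt{r_0q})$. For large $M$, therefore,

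$$
|\mu|\ge q/(2t). \tag{A.9}
$$

*Power.* Write $U=E(U|x_T)+\theta Z$ with $\theta=\theta_T$. Here $Z$ is standard normal, independent of $x_T$, and linear in $x_{S\cup T}$. On the second sample write $z_T=z^0+z^1$, where

$$
z_i^0=\{E(f|x_{i,T})+\varepsilon_i\}\psi(\hat V_i),\qquad z_i^1=\{f(x_i)-E(f|x_{i,T})\}\psi(\hat V_i).
$$

Let $\mathbf Z=(Z_i)$ and $v=3k\log p$, so that $v\le Cnr_0$. Given the first sample, the following hold except with probability $Ce^{-v}$.

1. By Bernstein's inequality, $\|z_T\|^2+\|z^0\|^2\le Cnq$ and $\|\mathbf Z\|^2\le2n$.
2. Since $\mathbf Z$ is independent of $(P_T,z^0)$, we have $|\mathbf Z^T(I-P_T)z^0|\le C\sqrt{nqv}$.
3. We have $EZ_iz_i^1=\theta\mu$ and $|Z_iz_i^1|\le2|Z_i\psi(\hat V_i)|$. By Bernstein's inequality, $|\mathbf Z^Tz^1-n\theta\mu|\le C\sqrt{nqv}$.
4. Given the columns in $T$, each $z_i^1$ is a centered $2\theta$-Lipschitz function of $Z_i$. The $z_i^1$ are thus independent and sub-Gaussian with scale $2\theta$. Hence $\|P_T\mathbf Z\|\,\|P_Tz^1\|\le C\theta(s+v)\le\theta nq/4$ for large $M$.

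There are at most $(2p^2)^k$ models $T$ with a given $k$, so these bounds hold simultaneously w.h.p. The vector $(I-P_T)\mathbf Z$ lies in the range of $P_{S\cup T}-P_T$. With (A.9), this gives

$$
\|(P_{S\cup T}-P_T)z_T\|\ge\frac{\theta nq/(4t)-C\sqrt{nqv}}{\sqrt{2n}} .
$$

If $T$ passes, the left side is at most $C\sqrt{kLq}$. Then $\theta^2J\le CkL/n$. By (A.5) and (A.8),

$$
k\tau\le\Delta_T^2\le C\,\frac{kL}n\Big\{1+\frac{r_0^{1-1/\alpha}}{\operatorname{Var}f}\Big\}. \tag{A.10}
$$

This contradicts (3.1) when its constant is large. Hence $\hat S_2=S$ w.h.p.

Finally, (2.3) gives $(L/n)r_0^{1-1/\alpha}/\operatorname{Var}f\le r_2^2/\tau$. Thus $\tau\ge Cr_2$ implies (3.1) when $s\ge s_*$. When $s<s_*$, we have $r_0+r_1\le2r_2$ and the first assertion applies. □

### A.3. Proof of Theorem 3.3 for normal designs

The upper bounds follow from Theorems 3.1 and 3.2.

All lower bounds use the following reduction. For each $j\in\{s,\dots,p\}$, we construct a prior on models with support $\{1,\dots,s-1\}\cup\{j\}$. Let $\mathbb P_j$ be the resulting law of the data. Suppose that, for some law $\mathbb P_0$,

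$$
\max_j\operatorname{KL}(\mathbb P_j,\mathbb P_0)\le\gamma L/4. \tag{A.11}
$$

There are at least $n^\gamma$ values of $j$. By Fano's inequality, every selector then errs with probability at least $3/4-o(1)$ for some model.

*Construction.* Let $x\sim N(0,I)$. It suffices to consider two cases.

- Case I, known link: put $A_0=r_0$ and $\tau_0=\min(r_0,r_2)$.
- Case II, unknown link with $r_1\ge r_0$: put $A_0=\tau_0=r_1$.

Let $\omega=A_0^{-1/(2\alpha)}$, so that $\omega\ge n^{\gamma/(3\alpha)}$. In Case I, $n\tau_0=L\min(s,\omega)$. In Case II, $nA_0=\sqrt{sL\omega}$ and $sL\le nA_0\le\omega$. So in both cases,

$$
L\le n\tau_0\le L\omega,\qquad\tau_0\le A_0\le s\tau_0\le\omega A_0. \tag{A.12}
$$

For a small constant η, put

$$
A=\eta A_0,\qquad a^2=\eta s\tau_0,\qquad\theta^2=\frac{\tau_0}{A_0\omega^2},\qquad\delta_0^2=\frac L{100\,n\tau_0}.
$$

By (A.12), $\theta\le1/\omega$, $A\le a^2\le\omega A$, $na^2\theta^2\le\eta L$ and $na^2\delta_0^2\le\eta sL$.

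Fix a nonzero smooth function χ supported in $(0,1)$. Define

$$
G(u)=\frac{\sqrt A}\omega\sum_{|m|<\omega}\zeta_m\chi(\omega u-m),\qquad h=G',\qquad g(u)=a\sin u+h(u).
$$

In Case I every $\zeta_m$ equals 1. In Case II they are independent random signs. For small η, condition (B) holds. Also $|h|\le C\sqrt A$, $\|h\|_N^2\ge cA$ and $|G|\le C\sqrt A/\omega$.

Let $d=\lfloor(s-1)/2\rfloor$, and let $t_1,\dots,t_d$ be independent and uniform on $[\pi/4-\delta_0,\pi/4+\delta_0]$. Let $v(t)\in\mathbb R^{s-1}$ be the unit vector with coordinate pairs $\{2/(s-1)\}^{1/2}(\cos t_i,\sin t_i)$. If $s-1$ is odd, its last coordinate is $(s-1)^{-1/2}$. With $W=(x_1,\dots,x_{s-1})^T$, the index is

$$
U=\sqrt{1-\theta^2}\,v(t)^TW+\theta x_j .
$$

When $s=1$, take instead $U=x_j$ and $a=0$.

*The margin is at least $c\eta\tau_0$.* For $s=1$, this follows from $\operatorname{Var}h(U)\ge cA$. Let $s\ge2$. We have $g_1=ae^{-1/2}+O(\sqrt A/\omega)\ge a/2$. If $T$ omits $k'\ge1$ of the first $s-1$ variables, then (A.5) gives

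$$
\Delta_T^2\ge g_1^2\theta_T^2\ge ca^2k'/s=c\eta\tau_0k',
$$

while $|S\setminus T|\le2k'$.

If $T$ omits only $j$, then $\theta_T=\theta$. Take $l_0=\lceil c_0\omega^2\rceil$ with $c_0$ small. Then $\sum_{l<l_0}h_l^2\le l_0\|G\|_N^2\le\frac12\|h\|_N^2$. The part of $a\sin u$ in degrees $l\ge l_0$ has squared norm at most $a^2/l_0=o(A)$. Hence $\sum_{l\ge l_0}g_l^2\ge cA$, and (A.5) gives $\Delta_T^2\ge cA\omega^2\theta^2=c\eta\tau_0$.

*A second moment bound.* Let $\mathbb P_*$ have regression function $a\sin(v_0^TW)$, where $v_0$ has all coordinates equal to $(s-1)^{-1/2}$. For at most $n$ observations, let $\Lambda_t$ be the likelihood ratio relative to $\mathbb P_*$, given $t$ and $j$ and averaged over ζ. We claim that

$$
E_*\Lambda_t^2\le\exp(C\eta sL). \tag{A.13}
$$

Put $\xi=a\sin U-a\sin(v_0^TW)$. Then $nE\xi^2\le Cna^2(\delta_0^2+\theta^2)\le C\eta sL$. For $n$ observations and independent copies $\zeta,\zeta'$,

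$$
E_*\Lambda_t^2=E_{\zeta,\zeta'}\big[E_x\exp\{(\xi+h_\zeta)(\xi+h_{\zeta'})\}\big]^n .
$$

Using fewer observations only decreases this moment. In Case I it is at most $\exp\{Cn(E\xi^2+A)\}$, which gives (A.13).

In Case II, use $e^u\le1+u+u^2$ for $|u|\le1$. The moment is at most

$$
e^{Cn(E\xi^2+A^2)}\,E_{\zeta,\zeta'}\exp\{nE\xi h_\zeta+nE\xi h_{\zeta'}+nEh_\zeta h_{\zeta'}\}.
$$

The bumps in $h$ are orthogonal, and each has squared norm at most $CA/\omega$. Hölder's inequality and $\cosh u\le e^{u^2/2}$ therefore bound the last expectation by

$$
\exp\{Cn^2(A\,E\xi^2+A^2)/\omega\}.
$$

Since $nA\le\omega\le n$ and $n^2A^2/\omega=\eta^2sL$, (A.13) follows.

For $s$ below any fixed $s_0$, (A.13) and convexity give (A.11) with $\mathbb P_0=\mathbb P_*$, once η is small. It remains to treat $s\ge s_0$.

*The index cannot be located.* Write $Z=x_j$, and let $\mathcal D$ consist of $n-1$ triples $(W_i,Z_i,y_i)$. Draw $(t,\zeta)$ and $(t',\zeta')$ independently from the posterior given $\mathcal D$. Let ρ be the correlation of their two indices, and put $\delta=\delta_0\omega^{-1/8}$.

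If $\rho>1-\delta^2$, then $\|t-t'\|^2\le Cs\delta^2$. For fixed $t'$, this event has prior probability at most $(C\omega^{-1/8})^d$, by comparison of volumes. The first draw has the same joint law with $\mathcal D$ as the true parameter. Changing measure to $\mathbb P_*$ and applying the Cauchy–Schwarz inequality gives

$$
P(\rho>1-\delta^2)\le\{e^{C\eta sL}(C\omega^{-1/8})^d\}^{1/2}\le e^{-csL}\le1/n. \tag{A.14}
$$

This holds for all small η and all $s\ge s_0$, where $s_0$ depends only on $(\alpha,\gamma)$.

*Leaving one observation out.* Let $\mathbb P_0$ be the law obtained by replacing $x_j$ in the index with an unobserved independent standard normal variable. It does not depend on $j$. The divergence $\operatorname{KL}(\mathbb P_j,\mathbb P_0)$ is the mutual information between $(Z_i)_{i\le n}$ and $(W_i,y_i)_{i\le n}$. The $Z_i$ are independent, so the chain rule gives

$$
\operatorname{KL}(\mathbb P_j,\mathbb P_0)\le n\,I(Z;y\mid W,\mathcal D), \tag{A.15}
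$$

where $(W,Z,y)$ is the remaining observation.

Let φ be the standard normal density, and put $F(u)=\varphi(y-g(u))$. The predictive density $\pi(y|W,Z,\mathcal D)$ is the posterior mean of $F(U)$, and it is at least $\varphi(|y|+1)$. Bounding Kullback–Leibler divergence by chi-square divergence,

$$
I(Z;y\mid W,\mathcal D)\le\int\frac{E\operatorname{Var}_Z\pi(y|W,Z,\mathcal D)}{\varphi(|y|+1)}\,dy .
$$

Let $\tilde F$ correspond to the second posterior draw. If the two indices use independent copies of $Z$, their correlation is $\rho-\theta^2\ge0$. By the Hermite formula and the symmetry between the draws, the numerator equals

$$
E\sum_lF_l\tilde F_l\{\rho^l-(\rho-\theta^2)^l\}\le\theta^2E\sum_{l\ge1}l\rho^{l-1}F_l^2. \tag{A.16}
$$

Define the seminorm $\mathcal N$ by $\mathcal N(F)^2=\sum_{l\ge1}l(1-\delta^2)^{l-1}F_l^2$. It satisfies

$$
\mathcal N(F)\le\|F'\|_N,\qquad\mathcal N(F)\le\|F\|_N/\delta,\qquad\mathcal N(G')\le C\|G\|_N/\delta^2 .
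$$

Put $\Gamma(y)=(1+y^2)\varphi\{(|y|-1)_+\}$. Taylor's formula gives

$$
F(u)=\varphi(y-a\sin u)-\varphi'(y)G'(u)+R(u),\qquad|R|\le Ca\sqrt A\,\Gamma(y).
$$

Applying one of the three bounds to each term,

$$
\mathcal N(F)^2\le C\Gamma^2(y)\Big\{a^2+\frac A{\omega^2\delta^4}+\frac{a^2A}{\delta^2}\Big\}.
$$

This bounds the sum on the right of (A.16) when $\rho\le1-\delta^2$. Otherwise that sum is at most $\|F'\|_N^2\le C\Gamma^2(y)$, and (A.14) applies. The function $\Gamma^2(y)/\varphi(|y|+1)$ is integrable. Hence

$$
\operatorname{KL}(\mathbb P_j,\mathbb P_0)\le Cn\theta^2\Big\{a^2+\frac A{\omega^2\delta^4}+\frac{a^2A}{\delta^2}\Big\}+C .
$$

By (A.12), $\delta^2\ge c\omega^{-5/4}\ge cA$. So the first and third terms contribute at most $C\eta L$. The second contributes $C\eta n\tau_0/(\omega\delta)^4\le C\eta L\omega^{-1/2}$. Thus (A.11) holds for small η. In Case I the link is the same for all models, so that bound holds for a known link. □

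### A.4. Proof of Theorem 3.3 for all designs, and of Theorem 3.4

The upper bounds follow from Theorem 3.1 and from $\tau\le1/s$. For $s<s_*$, the lower bounds follow from Section A.3. Let $s\ge s_*$, so that $r_1\le r_0$. Put

$$
m=s-1,\qquad A_0=\min(r_0,1/s),\qquad A=\eta A_0,\qquad\omega=A_0^{-1/(2\alpha)},\qquad\nu=\min\Big(\frac\gamma4,\frac1{20\alpha}\Big).
$$

Then $nA_0^2\le L$ and $\omega\ge n^{1/(5\alpha)}$.

*The prior.* Let $\beta_1$ be the smallest number at least $m^{-1/2}$ with $\cos(2\omega\beta_1)=0$. For $2\le i\le m$, let $\beta_i=m^{-1/2}+t_i/\omega$, where the $t_i$ are independent and uniform on $[-n^\nu m^{-1/2},n^\nu m^{-1/2}]$. This interval is contained in $[-1/2,1/2]$. Let $\beta_j=\pi/(2\omega)$, and set all other coordinates to zero.

Let $R$ be uniform on $\{-1,1\}^p$. By Hoeffding's inequality, except with probability $n^{-3}$,

$$
\Big|\beta^TR-m^{-1/2}\sum_{i\le m}R_i\Big|\le\frac{2Ln^\nu}{\omega},\qquad\Big|\sum_{i\le m}R_i\Big|\le L\sqrt m. \tag{A.17}
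$$

*An auxiliary experiment.* Observe $2n$ independent pairs $(R,h_t(R)+\varepsilon)$, where

$$
h_t(R)=\sqrt A\cos(\omega\beta^TR)=-\sqrt A\,R_j\sin\Big(\omega\sum_{i\le m}\beta_iR_i\Big).
$$

By the choice of $\beta_1$, the average of $h_t^2$ over $R_1$ alone is $A/2$. For the same reason,

$$
Eh_th_{t'}=\frac A2\prod_{i=2}^m\cos(t_i-t_i')\le\frac A2e^{-\|t-t'\|^2/2}.
$$

Comparison of volumes gives $P(\|t-t'\|^2\le2L)\le(C\sqrt L\,n^{-\nu})^{m-1}\le n^{-\nu s/2}$. Relative to pure noise, the second moment of the likelihood ratio is therefore at most

$$
e^{2nA^2}E\exp\{nAe^{-\|t-t'\|^2/2}\}\le e^{2\eta^2L}\{e+e^{\eta sL}n^{-\nu s/2}\}.
$$

So (A.11) holds for the auxiliary experiment when η is small.

We now give two single index models that can be simulated from this experiment without knowing $(t,j)$, up to total variation $o(1)$. Each has a fixed link and a margin of at least $cA$. The error bound transfers to both.

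*Binary covariates.* Assume $s\le n^{1/(\alpha+1)-\gamma}$. Then $A_0=r_0$ and $\omega\ge\sqrt m\,n^{\gamma/2}$. Choose a smooth staircase σ with $\sigma(u)=k$ whenever $|u-k|\le1/2$, $k\in m+2\mathbb Z$ and $|k|\le L\sqrt m$. It can be chosen with $|\sigma|\le2L\sqrt m$ and with derivatives of orders $1,\dots,\alpha$ bounded by $C$. Let $x=R$ and

$$
g(u)=\sqrt A\,\{\sigma(\sqrt m\,u)+\cos\omega u\}.
$$

Condition (B) holds for small η, because $AmL^2\to0$ and $\sqrt m\le\omega$. Condition (C) holds because $\|\beta\|=1+o(1)$.

On the event (A.17),

$$
f(x)=\sqrt A\sum_{i\le m}R_i+h_t(R).
$$

The first term is known, so the data can be simulated.

For $i\le m$ we have $E\{f(x)x_i\}=\sqrt A\{1+o(1)\}$. By Bessel's inequality, omitting $k'$ of these variables gives $\Delta_T^2\ge k'A/2$. Omitting $j$ gives $\Delta_T^2\ge E\operatorname{Var}(f|x_{-j})=A/2-o(A)$. Thus $\tau\ge cA$, which proves Theorem 3.4.

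*All designs.* Put $\beta_1^0=\beta_1$ and $\beta_i^0=m^{-1/2}$ for $2\le i\le m$. Let the design be an equal mixture of two components.

- In the first, $x=R/20$, with $R$ conditioned on $|\sum_{i=2}^mR_i|\le2\sqrt m$. This event has probability at least $3/4$.
- In the second, a uniformly chosen coordinate $i\le m$ equals $\pm1/\beta_i^0$, with a random sign. All other coordinates are zero.

Let $\chi_0$ be smooth, equal to 1 on $[-0.2,0.2]$ and zero outside $[-0.5,0.5]$. Let $\chi_1$ be smooth and odd, zero on $[-0.2,0.2]$ and equal to 1 on $[0.5,\infty)$. For a small constant $c_1>0$, put

$$
g(u)=\sqrt A\cos(20\omega u)\chi_0(u)+c_1\chi_1(u).
$$

Condition (B) holds for small $c_1$ and η. In the second component, the index has absolute value in $[0.9,1.1]$. In the first, $E\exp|x^T\beta|\le\frac83\exp(\|\beta\|^2/800)$. So (C) holds.

In the first component, (A.17) gives $|x^T\beta|\le0.2$, so that $f(x)=h_t(R)$. These observations are obtained from the auxiliary experiment by rejection sampling. In the second component $f(x)=\pm c_1$, so those observations can be generated directly.

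To bound $\Delta_T^2$ from below, we may also condition on the component and on the chosen coordinate. Omitting $k'$ of the first $m$ variables loses the random sign in the second component, which gives $\Delta_T^2\ge c_1^2k'/(2m)\ge cAk'$. Omitting $j$ gives $\Delta_T^2\ge A/4-o(A)$ from the first component, where $R_1$ and $R_j$ remain independent signs. Hence $\tau\ge c\eta\min(r_0,1/s)$. This completes the proof of Theorem 3.3. □

## References

Alquier, P., Biau, G., 2013. Sparse single-index model. Journal of Machine Learning Research 14, 243–280.

Anthony, M., Shawe-Taylor, J., 1993. A result of Vapnik with applications. Discrete Applied Mathematics 47, 207–217.

Baraud, Y., 2002. Non-asymptotic minimax rates of testing in signal detection. Bernoulli 8, 577–606.

Candès, E., Fan, Y., Janson, L., Lv, J., 2018. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. Journal of the Royal Statistical Society, Series B 80, 551–577.

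Comminges, L., Dalalyan, A.S., 2012. Tight conditions for consistency of variable selection in the context of high dimensionality. Annals of Statistics 40, 2667–2696.

Gao, M., Aragam, B., 2025. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Guo, Y., Zhu, Z., Fan, J., 2020. Best subset selection is robust against design dependence. arXiv:2007.01478.

Ingster, Y.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

Kong, E., Xia, Y., 2007. Variable selection for the single-index model. Biometrika 94, 217–229.

Kuchibhotla, A.K., Patra, R.K., 2020. Efficient estimation in single index models through smoothing splines. Bernoulli 26, 1587–1618.

Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics 28, 1302–1338.

Lundborg, A.R., Kim, I., Shah, R.D., Samworth, R.J., 2024. The projected covariance measure for assumption-lean variable significance testing. Annals of Statistics 52, 2851–2878.Mézard, M., Montanari, A., 2009. Information, Physics, and Computation. Oxford University Press.

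Naik, P.A., Tsai, C.-L., 2001. Single-index model selections. Biometrika 88, 821–832.

Neykov, M., Lin, Q., Liu, J.S., 2016a. Signed support recovery for single index models in high-dimensions. arXiv:1511.02270.

Neykov, M., Liu, J.S., Cai, T., 2016b. L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. arXiv:1511.08102.

Peng, H., Huang, T., 2011. Penalized least squares for single index models. Journal of Statistical Planning and Inference 141, 1362–1379.

Radchenko, P., 2015. High dimensional single index models. Journal of Multivariate Analysis 139, 266–282.

Shen, X., Pan, W., Zhu, Y., 2012. Likelihood-based selection and sharp parameter estimation. Journal of the American Statistical Association 107, 223–232.

Tang, B., Zhu, J., Zhu, J., Wang, X., Zhang, H., 2023. A consistent and scalable algorithm for best subset selection in single index models. arXiv:2309.06230.

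Wainwright, M.J., 2009. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Transactions on Information Theory 55, 5728–5741.

Williamson, B.D., Gilbert, P.B., Carone, M., Simon, N., 2021. Nonparametric variable importance assessment using machine learning techniques. Biometrics 77, 9–22.
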